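# The BFGS continuation method can leave the projected gradient flow at its first inflection point, however small the time step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method Ptctr of Luo, Lv and Sun solves linearly equality-constrained problems by applying the linearly implicit Euler formula, with BFGS matrices, to the projected gradient flow $x(t)$. This paper studies how far the method follows the flow when its time steps are capped by $h\to0$. Suppose that $f(x(t))$ first loses convexity at a time $t^*>0$, at a simple zero of its second derivative where the trajectory has nonzero curvature. Then the error is $O(h)$ up to the time $t^*-O(h)$, with no assumption on the BFGS matrices. In general this time cannot be extended. For a Baire-generic such objective with at least three degrees of freedom, and for each small $\tau>0$, the iterates miss $x(t^*+\tau)$ by at least a multiple of $\tau^2$ along a sequence $h\to0$, within any iteration budget fixed in advance. If updates with nonpositive curvature are skipped, they miss it for every small $h$, on an explicit open set of objectives with at least two degrees of freedom. We also construct a smooth problem whose flow converges to the global minimizer, while for every small $h$ the method meets only positive curvature and converges to a different local minimizer.

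## 1 Introduction

Let $f$ be smooth and let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$. A dynamical method for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b \tag{1}$$

starts at a feasible point $x_0$ and follows the projected gradient flow [15]

$$\dot x=-P\nabla f(x),\qquad x(0)=x_0, \tag{2}$$

where $P$ is the orthogonal projection onto the null space of $A$.

Luo, Lv and Sun [7] discretize (2) by the linearly implicit Euler formula. They replace the Hessian with a BFGS matrix $B_k$ and adjust the time step by a trust-region ratio, as in Higham [3]. They motivate this method, Ptctr, by the ability of trajectory-following methods to locate local and possibly global minimizers of non-convex problems. They prove $\liminf_k\|P\nabla f(x_k)\|=0$ when the Hessian is Lipschitz and the level set and the matrices $B_k$ are bounded.

That theorem does not say which stationary point is approached. The natural improvement would be that, for small time steps, Ptctr follows (2) and finds the same minimizer. Results of this kind hold for pseudo-transient continuation with exact Jacobians or suitable bounded approximations [4, 5]. The order of a W-method also does not depend on the matrix that replaces the Jacobian [14], and Novati [12] uses Broyden-type updates in such methods.

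The BFGS matrices behave differently, for the following informal reason. Let $h$ be the time step, $s_k$ the step and $y_k$ the change of the projected gradient. For a positive definite matrix, the secant equation forces

$$\|B_{k+1}\|\ge \|y_k\|^2/(y_k^Ts_k).$$

Along the flow, $y_k^Ts_k\approx\frac12h^2\frac{d^2}{dt^2}f(x(t))$. Within a few steps of an inflection point of $f(x(t))$, this number is $O(h^3)$, while $\|y_k\|$ has order $h$. Thus $B_{k+1}$ is no longer small compared with the term $I/h$ of the Euler formula.

We prove that the first inflection point is the exact limit of the tracking property, in the following sense.

- Up to a regular first inflection point (Definition 1), the method has first-order accuracy and $h\|B_k\|\le4$ (Theorem 1).
- If updates with $y_k^Ts_k\le0$ are skipped, as in the later method [9], and one third derivative of $f$ at that point is negative, then the iterates leave the trajectory there for every small $h$ (Theorem 2).
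- With at least three degrees of freedom, they leave it there for a generic objective along a sequence $h\to0$, with or without skipping (Theorem 3).
- On a specially constructed problem, they converge to the wrong minimizer for every small $h$, although $y_k^Ts_k>0$ at every step (Theorem 4).

The known counterexamples for BFGS, due to Dai [1], Mascarenhas [10] and Diao [2] among others, concern line searches with steps that do not tend to zero. The trust-region theory for unbounded matrices [6, 13] concerns stationarity. To our knowledge, the failure of the BFGS scheme as an integrator has not been shown before. Our results do not contradict the theorem of [7].

Section 2 states the method and the assumptions. Section 3 proves the error estimate and the two lower bounds. Section 4 constructs the problem with the wrong limit. Section 5 lists what remains open.

## 2 The Continuation Method with a Bounded Time-stepping Size

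### 2.1 The Reduction to the Feasible Set

Let $d=n-\operatorname{rank}A$ be the number of degrees of freedom. Ptctr starts with $B_0=I$, and its vectors $s_k,y_k$ lie in the null space of $A$. By induction, $B_k=PBP+(I-P)$ with $B=B_k$; compare [8, Lemma 1]. Hence the projection of the step has no effect, and the test $I/\Delta t_k+B_k-PB_kP\succ0$ of [7] always holds.

In orthonormal coordinates on the feasible set, Ptctr is therefore an unconstrained method on $\mathbb R^d$, and (2) becomes $\dot x=-\nabla f(x)$. We use these coordinates throughout. Every result below applies to every consistent system $Ax=b$ with the stated value of $d$.

### 2.2 The Method

Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The BFGS formula is

$$B_{k+1}=B_k-\frac{u_ku_k^T}{\beta_k}+\frac{y_ky_k^T}{c_k},\qquad u_k=B_ks_k,\quad \beta_k=s_k^Tu_k,\quad c_k=y_k^Ts_k. \tag{3}$$

If $B_k\succ0$, then $B_k-u_ku_k^T/\beta_k$ is positive semidefinite with kernel $\operatorname{span}\{s_k\}$. If also $c_k>0$, then $B_{k+1}\succ0$, $B_{k+1}s_k=y_k$ and $\det B_{k+1}=(c_k/\beta_k)\det B_k$ [11].

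We treat two updating rules. **Rule U**, that of [7], applies (3) after every accepted step. **Rule S** applies (3) if $c_k>0$ and keeps $B_k$ otherwise.

**Algorithm 1** (Ptctr with the maximal time step $h$). Set $B_0=I$ and $\Delta t_0=h$. For $k=0,1,\dots$, while $g_k\ne0$:

1. If $I/\Delta t_k+B_k\succ0$, solve $(I/\Delta t_k+B_k)s_k=-g_k$ and set
$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{-g_k^Ts_k-\frac12s_k^TB_ks_k}.$$
Otherwise set $\rho_k=-1$.
2. If $\rho_k>10^{-6}$, set $x_{k+1}=x_k+s_k$ and apply the updating rule. Otherwise keep $x_k$ and $B_k$.
3. Set $\Delta t_{k+1}=\min\{h,2\Delta t_k\}$ if $|1-\rho_k|\le\frac14$, set $\Delta t_{k+1}=\Delta t_k/2$ if $|1-\rho_k|\ge\frac34$, and set $\Delta t_{k+1}=\Delta t_k$ otherwise.

For small $h$ and Rule U, this is Algorithm 1 of [7] with tolerance zero and every time step capped by $h$. If a run stops at a zero gradient or a zero denominator, we continue it as a constant sequence.

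### 2.3 The First Inflection Point

Let $\mathcal F$ be the set of $C^\infty$ functions on $\mathbb R^d$ that have bounded level sets and bounded derivatives of each order at least two. They satisfy the assumptions on $f$ in [7]. Let $C_b^\infty$ be the Fréchet space of bounded smooth functions with bounded derivatives. Neighborhoods of $f$ are taken in the complete metric space $f+C_b^\infty$.

We let $L$ bound $\|\nabla^2f\|$, and let $G$ bound $\|\nabla f\|$ on $\{f\le f(x_0)\}$. We always assume $Lh<1/4$. Define

$$\kappa(t)=\dot x(t)^T\nabla^2f(x(t))\dot x(t)=\tfrac12\tfrac{d^2}{dt^2}f(x(t)).$$

**Definition 1.** The function $f\in\mathcal F$ has a *regular first inflection point* at $t^*>0$ if $\kappa>0$ on $[0,t^*)$, $\kappa(t^*)=0$, $\kappa'(t^*)<0$ and $\ddot x(t^*)\ne0$. The set of these functions is denoted by $\mathcal R$.

For $f\in\mathcal R$ we write

$$x^*=x(t^*),\quad p=\dot x(t^*),\quad q=\nabla^2f(x^*)p=-\ddot x(t^*),\quad \nu=D^3f(x^*)[p,p,p].$$

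Then $p,q\neq0$, $q^Tp=0$ and $\kappa'(t^*)=\nu-2\|q\|^2<0$. The set $\mathcal R$ is open, and all these quantities depend continuously on $f$.

For an example with $\nu<0$, let $f=-\xi+\xi\zeta-\xi^3$ near $x^*=0$, where $\xi,\zeta$ are the first two coordinates. Take $x_0$ on the trajectory shortly before $x^*$.

## 3 Algorithm Analysis

When $B_k\succ0$ and $\Delta t_k=h$, we put

$$v_k=s_k/h,\qquad X_k=hB_k,\qquad \Theta_k=X_k(I+X_k)^{-1}.$$

Then $0\prec\Theta_k\prec I$, $\|v_k\|\le\|g_k\|$ and

$$u_k=X_kv_k=-g_k-v_k=-\Theta_kg_k. \tag{4}$$

Thus $u_k$ is the error in the velocity.

### 3.1 The Accuracy before the Inflection Point

**Lemma 1.** *Assume that $B_k\succ0$ and $g_k\neq 0$.*

*(i) The step is accepted and $f(x_k)-f(x_{k+1})\ge-\frac78g_k^Ts_k>0$. The time step is not reduced if $\Delta t_k\beta_k\le\|s_k\|^2$. For $\Delta t_k=h$, this condition reads $u_k^Tv_k\le\|v_k\|^2$, and it holds if $\|u_k\|\le\|g_k\|/2$.*

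*(ii) Let $\Delta t_k=\Delta t_{k+1}=h$. If $c_k>0$, then*

$$u_{k+1}=\Theta_{k+1}u_k+(I-2\Theta_{k+1})y_k. \tag{5}$$

*If $c_k>0$ or the update is skipped, then $\|u_{k+1}\|\le\|u_k\|+\|y_k\|$.*

**Proof.** We have $-g_k^Ts_k=\|s_k\|^2/\Delta t_k+\beta_k$, and the predicted reduction is $\|s_k\|^2/\Delta t_k+\beta_k/2$. The actual reduction differs from $-g_k^Ts_k$ by at most $L\|s_k\|^2/2$. This gives the stated decrease, $\rho_k\ge7/8$, and

$$|\rho_k-1|\le\tfrac12\Delta t_k\left(\beta_k/\|s_k\|^2+L\right).$$

The right side is at most $5/8$ if $\Delta t_k\beta_k\le\|s_k\|^2$. By (4), $\|u_k\|\le\|g_k\|/2$ implies $\|u_k\|\le\|v_k\|$. This proves (i).

For (ii), equation (4) gives $u_{k+1}=\Theta_{k+1}(u_k+v_k-y_k)$. The secant equation $X_{k+1}v_k=y_k$ gives $\Theta_{k+1}v_k=(I-\Theta_{k+1})y_k$, and (5) follows. After a skipped update, $u_{k+1}=u_k-\Theta_ky_k$. Finally, $\|I-2\Theta_{k+1}\|\le1$. ∎

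The next lemma shows that the negative term of (3) can absorb the positive term.

**Lemma 2.** *Let $0\preceq X\preceq\Lambda I$ with $3\le\Lambda\le4$. Let $w=(I-X)y$, $\lambda\ge0$ and $\lambda\|y\|^2\le1/2$. Then $X+\lambda(yy^T-ww^T)\preceq\Lambda I$.*

**Proof.** Put $D=\Lambda I-X$. Then $0\preceq D\preceq4I$ and $(\Lambda-1)y=Dy-w$. For every $z$,

$$(z^Ty)^2\le\tfrac12(z^TDy)^2+\tfrac12(z^Tw)^2\le2\|y\|^2z^TDz+(z^Tw)^2.$$

Hence $\lambda(yy^T-ww^T)\preceq D$. ∎

**Theorem 1.** *Let $f\in\mathcal F$, and assume that $\kappa(t)\ge a(T-t)$ on $[0,T]$, where $a,T>0$. There are $\Gamma,C,h_0>0$ such that, under either rule, for $h\le h_0$ and $kh\le T-\Gamma h$,*

$$\Delta t_k=h,\quad c_k>0,\quad 0\prec hB_k\preceq4I,\quad \|u_k\|\le Ch,\quad \|x_k-x(kh)\|\le Ch.$$

*For $f\in\mathcal R$ this applies with $T=t^*$, and the constants are locally uniform in $f$.*

**Proof.** Put $r_j=T/h-j$. Let $r_k\ge\Gamma$. Assume inductively that $\Delta t_j=h$ and $0\prec X_j\preceq4I$ for $j\le k$, and that $c_j>0$ for $j<k$. The implied constants below are independent of $h$, $k$ and $\Gamma$. They depend only on $a$, $T$ and bounds for the first three derivatives of $f$.

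We have $u_0=O(h)$, and (5) gives $\|u_{j+1}\|\le\frac45\|u_j\|+LGh$ for $j<k$. Thus $u_j=O(h)$ and $x_{j+1}=x_j-hg_j+O(h^2)$ for $j\le k$. Gronwall's inequality gives

$$x_j=x(jh)+O(h),\qquad v_j=\dot x(jh)+O(h).$$

Since $\|\nabla f(x(t))\|\ge e^{-LT}\|g_0\|>0$ on $[0,T]$, Lemma 1 gives $\Delta t_{k+1}=h$ for small $h$. For large $\Gamma$ and $j\le k$, we also obtain

$$y_j=h\nabla^2f(x(jh))\dot x(jh)+O(h^2),\qquad c_j=h^2\kappa(jh)+O(h^3)\ge\tfrac a2h^3r_j. \tag{6}$$

In particular $c_k>0$ and $X_{k+1}\succ0$. It remains to prove $X_{k+1}\preceq4I$.

For $1\le j\le k$, expand $\beta_j=hv_j^TX_jv_j$ about $v_{j-1}$. Since $v_j-v_{j-1}=O(h)$ and $X_jv_{j-1}=y_{j-1}$,

$$\beta_j=c_{j-1}+O(h^3)=c_j+O(h^3)\ge c_j/2. \tag{7}$$

By (3), (6) and (7), $X_{j+1}-X_j=O(1/r_j)$. This also holds for $j=0$, because $B_0=I$.

Put $w_j=(I-X_j)y_j$. Equation (5) can be written as

$$u_{j+1}-(I-X_{j+1})y_j=\Theta_{j+1}\left(u_j-(I-X_{j+1})y_j\right).$$

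For $j<k$ we have $y_{j+1}-y_j=O(h^2)=O(h/r_j)$. Therefore $\|u_{j+1}-w_{j+1}\|\le\frac45\|u_j-w_j\|+O(h/r_j)$, and

$$u_j-w_j=O\left(h(4/5)^j+h/r_j\right),\qquad j\le k.$$

Substituting this and (7) into (3), we get for $1\le j\le k$

$$X_{j+1}=X_j+\frac h{c_j}\left(y_jy_j^T-w_jw_j^T\right)+R_j,\qquad \|R_j\|=O\left(\frac{(4/5)^j}{r_j}+\frac1{r_j^2}\right).$$

Both $\sum_j\|R_j\|$ and $h\|y_j\|^2/c_j$ are $O(1/\Gamma)$. Choose $\Gamma$ so that they are at most $1/2$. We have $X_1=O(h)$, so $X_1\preceq3I$. Repeated use of Lemma 2 gives

$$X_{k+1}\preceq\Big(3+\sum_{j=1}^k\|R_j\|\Big)I\preceq4I.\qquad∎$$

### 3.2 The Iterates near the Inflection Point

Let $f\in\mathcal R$. Put $\tau_k=kh-t^*$ and $\epsilon_k=h+\tau_k^2$. Let $k_0$ be the last index with $\tau_{k_0}\le-\Gamma h$. The constants in this subsection are locally uniform in $f$.

**Lemma 3.** *There is $\bar\tau>0$ with the following property for small $h$. Let $k\ge k_0$ and $\tau_k\le\bar\tau$. Assume that for each $j<k$ either $c_j>0$ or the update is skipped. Then $\Delta t_j=h$ for $j\le k+1$, and*

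$$x_k=x^*+\tau_kp+O(\epsilon_k),\qquad v_k=p+O(h+|\tau_k|),\qquad y_k/h=q+O(h+|\tau_k|), \tag{8}$$

$$q^Tv_k\le O(\epsilon_k),\qquad c_k/h^2=\nu\tau_k+2q^Tv_k+O(\epsilon_k). \tag{9}$$

**Proof.** By Theorem 1, $u_{k_0}$ and $x_{k_0}-x^*$ are $O(h)$. While the time step equals $h$, Lemma 1 shows that $u_k$ and $x_k-x^*$ are $O(h+|\tau_k|)$. For small $\bar\tau$ this gives $\|u_k\|\le\|g_k\|/2$, so the time step stays equal to $h$.

The estimate of $v_k$ follows from (4). It gives the estimate of $y_k$, and by summation that of $x_k$.

Summing the inequality of Lemma 1(ii) now gives $\|u_k\|\le\tau_k\|q\|+O(\epsilon_k)$. Also $v_k=p-\tau_kq-u_k+O(\epsilon_k)$. Since $q^Tp=0$, we get $q^Tv_k\le O(\epsilon_k)$.

The last estimate is the Taylor expansion of $c_k/h^2=v_k^T\nabla^2f(x_k)v_k+O(h)$ about $(x^*,p)$. ∎

The flow turns at the rate $q^T\dot x(t^*+\tau)=-\|q\|^2\tau+O(\tau^2)$. We now show that iterates which turn more slowly miss the trajectory.

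**Lemma 4.** *Fix $\theta\in(0,1]$ and $C_1>0$. Let $\tau>0$ be sufficiently small, $h\le\tau^3$, $\tau'=(1+\theta/4)\tau$ and $x^\tau=x(t^*+\tau)$. Assume that Lemma 3 applies at an index $K$ with $\tau_K\le\tau'+h$, and that*

$$q^Tv_k\ge-(1-\theta)\|q\|^2\tau_k-C_1\epsilon_k,\qquad k_0\le k\le K. \tag{10}$$

*Then each of the following has distance at least $\theta\|q\|\tau^2/5$ from $x^\tau$:*

*(a) the points $x_0,\dots,x_{K+1}$;*

*(b) all later iterates, if $\tau_{K+1}\ge\tau'$;*

*(c) the hyperplane $x_{K+1}+y_K^\perp$, if $c_K=0$.*

**Proof.** We have

$$q^T(x^\tau-x^*)=-\tfrac12\|q\|^2\tau^2+O(\tau^3),\qquad f(x^\tau)=f(x^*)-\tau\|p\|^2+O(\tau^2).$$

Summing (10) gives, for $k_0\le k\le K+1$,

$$q^T(x_k-x^*)\ge-\tfrac12(1-\theta)\|q\|^2\tau_k^2-O(\tau^3). \tag{11}$$

Since $(1-\theta)(1+\theta/4)^2\le1-\theta/2$, it follows that

$$q^T(x_k-x^\tau)\ge\tfrac14\theta\|q\|^2\tau^2-O(\tau^3). \tag{12}$$

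For $k<k_0$ we have $f(x_k)\ge f(x^*)-O(h)$. In case (b), the later iterates satisfy $f(x_k)\le f(x^*)-\tau'\|p\|^2+O(\tau^2)$. In both cases $|f(x_k)-f(x^\tau)|$, and hence $\|x_k-x^\tau\|$, is at least a positive multiple of $\tau$. This proves (a) and (b).

In case (c), the point $\hat x=x_K+(\tau-\tau_K)v_K$ lies in the hyperplane, and $\hat x-x^\tau=O(\tau^2)$. Inequality (12) also holds with $\hat x$ in place of $x_k$. If $\tau_K\le\tau$, this follows from (10), (11) and $\tau_K^2/2+(\tau-\tau_K)\tau_K\le\tau^2/2$. If $\tau_K>\tau$, it follows from (12) for $x_K$ and the first part of (9).

Since $y_K/h=q+O(\tau)$, the distance $|y_K^T(\hat x-x^\tau)|/\|y_K\|$ is at least $\theta\|q\|\tau^2/4-O(\tau^3)$. ∎

### 3.3 The Lower Bound for the Skipping Rule

Under Rule S, the last update before the inflection leaves a matrix of size at least a multiple of $1/h$. This matrix is then frozen.

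**Theorem 2.** *Let $f\in\mathcal R$ satisfy $\nu<0$, and use Rule S. There are $\gamma,\hat\tau>0$ such that*

$$\inf_{k\ge0}\|x_k-x(t^*+\tau)\|\ge\gamma\tau^2\qquad\text{for all }0<\tau\le\hat\tau\text{ and all }0<h\le\tau^3.$$

**Proof.** Lemma 3 applies to every $k\ge k_0$ with $\tau_k\le\bar\tau$. By (9), $c_k/h^2\le\nu\tau_k+O(\epsilon_k)$. After decreasing $\bar\tau$, there is therefore a constant $\Gamma'$ such that $c_k<0$ whenever $\Gamma'h\le\tau_k\le\bar\tau$.

Let $J$ be the last index with $\tau_J\le\bar\tau$ and $c_J>0$. Theorem 1 gives $J\ge k_0$, so $\tau_J=O(h)$. By (8) and (9), $y_J=hq+O(h^2)$ and $c_J=O(h^3)$. With $e=y_J/\|y_J\|$, we get

$$X_{J+1}\succeq hy_Jy_J^T/c_J\succeq m_0ee^T$$

for a constant $m_0>0$ independent of $h$. Inversion reverses the matrix order, so $\Theta_{J+1}\succeq\frac{m_0}{1+m_0}ee^T$. Hence $q^T\Theta_{J+1}q\ge\theta\|q\|^2$ for small $h$, where $\theta=m_0/(2+2m_0)$.

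For $k>J$ with $\tau_k\le\bar\tau$ we have $B_k=B_{J+1}$. Therefore

$$v_k=v_{J+1}-(I-\Theta_{J+1})(g_k-g_{J+1})=p-\tau_k(I-\Theta_{J+1})q+O(\epsilon_k).$$

This gives (10) for these indices. For $k_0\le k\le J$, inequality (10) holds because $\tau_k$ and $q^Tv_k$ are $O(h)$. Now apply Lemma 4(a,b), with $K$ the last index such that $\tau_K\le\tau'$. ∎

### 3.4 The Generic Lower Bound

Rule U freezes nothing, so a different mechanism is needed. If $c_K$ is very close to zero, the update creates a very large eigenvalue. In dimension at least three, the following updates generically do not remove it.

**Lemma 5.** *Let $d\ge3$, $f\in\mathcal F$ and $K\ge1$. Assume that $\Delta t_k=h$ for $k\le K$, $c_k>0$ for $k<K$, $c_K=0$ and $y_K\ne0$. Fix either rule, $N\in\mathbb N$ and $\delta>0$. Then every neighborhood of $f$ contains a nonempty open set of functions whose iterates up to index $N$, for the same $h$, lie within $\delta$ of*

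$$\{x_0,\dots,x_{K+1}\}\cup\left(x_{K+1}+y_K^\perp\right).$$

**Proof.** The points $x_0,\dots,x_{K+1}$ are distinct, because $f$ decreases. They depend continuously on the list $g_0,\dots,g_{K+1}$. A small change of this list is produced by a small change of $f$: add affine functions multiplied by disjointly supported bump functions at the changed points. The conditions $c_k>0$ and $|1-\rho_k|<3/4$ for $k<K$ survive such changes.

*Step 1. We arrange that $g_K\notin\operatorname{span}\{s_K,y_K\}$.* The vector $s_K$ is parallel to $g_K$ exactly when $(c_{K-1}B_Kg_K)\wedge g_K=0$. This expression is a polynomial in $y=y_{K-1}$. For $y\perp s_{K-1}$ it equals

$$\left(y^T(g_{K-1}+y)\right)\,y\wedge g_{K-1}.$$

This is nonzero for large such $y$, since $g_{K-1}^Ts_{K-1}\ne0$. Thus an arbitrarily small change of $g_K$ makes $s_K$ and $g_K$ independent.

The space $s_K^\perp$ has dimension at least two. We choose $y_K$ in it, near its old value, and not parallel to the projection of $g_K$ on $s_K^\perp$. Then $c_K=0$ again, and the claim holds. These changes move the hyperplane arbitrarily little on the bounded level set, so we may work with the changed function.

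*Step 2. We make all runs inside the hyperplane regular.* Let $z=y_K$, and let $\Pi$ be the projection on $z^\perp$. A *schedule* is a list of $N$ time steps $\Delta_j\in\{2^{-i}h:0\le i\le N\}$, each marked "update" or "skip".

The *restricted run* of a schedule starts from

$$\hat x_0=x_{K+1},\qquad D_0=\Pi\left(B_K-u_Ku_K^T/\beta_K\right)\Pi\ \text{ on }z^\perp.$$

It uses $\hat g_j=\Pi\nabla f(\hat x_j)$ and takes every step $\hat s_j=-(I/\Delta_j+D_j)^{-1}\hat g_j$. It applies or skips (3) as marked. We call it *regular* if:

- all matrices $I/\Delta_j+D_j$ are nonsingular;
- all numbers $\hat\beta_j$ and $\hat c_j$ are nonzero;
- the points $x_0,\dots,x_{K+1},\hat x_1,\dots,\hat x_N$ are distinct.

We have $D_0\succeq0$, with kernel $\operatorname{span}\{s_K\}$. By Step 1, $\hat g_0=\Pi g_K$ is not in this kernel. Hence neither is $\hat s_0$, and $\hat\beta_0>0$. The calculation of Lemma 1(i) gives $f(\hat x_1)<f(x_{K+1})$, so $\hat x_1$ is a new point.

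Regard $\hat g_1,\dots,\hat g_N$ as free vectors in $z^\perp$. We claim that some choice is regular. Suppose that $D_j\succeq0$ and $\hat\beta_j>0$, and put $\Delta_N=h$. For small $t>0$, take

$$\hat g_{j+1}=\frac t{1+t}\left(\hat g_j-\frac{\hat s_j}{\Delta_{j+1}}\right)\ \text{ (update)},\qquad \hat g_{j+1}=-t\left(\frac I{\Delta_{j+1}}+D_j\right)\hat s_j\ \text{ (skip)}.$$

In both cases $\hat c_j=-\hat g_j^T\hat s_j+O(t)>0$, $D_{j+1}\succeq0$, $\hat s_{j+1}=t\hat s_j$ and $\hat\beta_{j+1}>0$. The point $\hat x_{j+2}$ is new for all but finitely many $t$. This proves the claim.

All quantities of the run are rational functions of the free vectors. Hence there is a nonzero polynomial $Q$ such that $Q(\hat g_1,\dots,\hat g_N)\ne0$ implies regularity. Choose $\hat g_1,\hat g_2,\dots$ in turn, arbitrarily near $\Pi\nabla f(\hat x_j)$, so that $Q$ remains a nonzero polynomial in the remaining vectors. Realize each choice by a bump at $\hat x_j$ that avoids all earlier points.

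The restricted run is now regular. It stays regular under further small changes that preserve $g_0,\dots,g_{K+1}$. We can thus treat the finitely many schedules one after another.

*Step 3. We make $c_K$ slightly positive.* Add $\varepsilon s_K/\|s_K\|^2$ to $g_{K+1}$, with $\varepsilon>0$. Then $c_K=\varepsilon$, and under both rules

$$B_{K+1}=zz^T/\varepsilon+E_0(\varepsilon).$$

Here $E_0(\varepsilon)$ converges as $\varepsilon\to0$, and $\Pi E_0(\varepsilon)\Pi\to D_0$.

Follow any schedule in the full space. Suppose that after $j$ steps the point tends to $\hat x_j$ and the matrix is $B=zz^T/\varepsilon+E_j(\varepsilon)$, where $E_j$ converges and $\Pi E_j\Pi\to D_j$. The Schur complement formula gives

$$(I/\Delta_j+B)^{-1}\to\Pi(I/\Delta_j+D_j)^{-1}\Pi.$$

So the step $s$ tends to $\hat s_j$. The vectors $u=Bs=-g-s/\Delta_j$ and $y$ converge. Moreover $\Pi u\to D_j\hat s_j$, $s^Tu\to\hat\beta_j\ne0$ and $y^Ts\to\hat c_j\ne0$. By (3), the same description holds after $j+1$ steps.

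Fix a small $\varepsilon$. All these runs are then well defined and as close to the hyperplane as we wish. This remains true for all nearby functions. Rejected iterations of Algorithm 1 change neither the point nor the matrix. Its accepted steps between the indices $K+1$ and $N$ therefore form the beginning of a schedule. ∎

**Theorem 3.** *Let $d\ge3$, use either rule, and let $N:(0,1)\to\mathbb N$ be any function. Every $\bar f\in\mathcal R$ has an open neighborhood $\mathcal U\subset\mathcal R$ and constants $\gamma,\hat\tau>0$ such that, for all $f$ in a dense $G_\delta$ subset of $\mathcal U$,*

$$\limsup_{h\to0}\ \min_{k\le N(h)}\|x_k-x(t^*+\tau)\|\ge\gamma\tau^2\qquad\text{for all }0<\tau<\hat\tau. \tag{13}$$

**Proof.** Choose $\mathcal U$ so that the constants above are uniform on it. Choose also $\theta\in(0,1]$ and $\gamma>0$ with $\nu\le2(1-\theta)\|q\|^2$ and $\theta\|q\|/5\ge2\gamma$ on $\mathcal U$. By (9), inequality (10) holds whenever $c_k>0$ for $k<K$, $c_K\ge0$ and $\tau_K\le\tau'+h$.

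Fix a small $\tau$ and $0<\delta<\tau^3$. Let $\mathcal W$ be the set of $f\in\mathcal U$ for which the minimum in (13) exceeds $\gamma\tau^2$ for some $h<\delta$. We show that the interior of $\mathcal W$ is dense in $\mathcal U$.

Let $f\in\mathcal U$. Let $K(h)$ be the first index with $c_k\le0$ among those with $\tau_k\le\tau'+h$. Up to this index, or throughout this range if there is none, the algorithm uses the constant step $h$ by Lemma 3. The constant-step recursion is continuous in $f$ and $h$.

*Case 1: for some $h<\delta$ there is no such index.* Then every nearby function has $c_k>0$ whenever $\tau_k\le\tau'$. By Lemma 4(a,b), $f$ is an interior point of $\mathcal W$.

*Case 2: $K(h)$ exists for every $h<\delta$.* Theorem 1 gives $K(h)\to\infty$ as $h\to0$. So $K$ is not locally constant on any interval $(0,\delta')$. But $K$ is constant near every $h$ at which $c_{K(h)}<0$. Hence there is $h<\delta$ with $K(h)\ge1$ and $c_{K(h)}=0$.

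Fix this $h$. We have $y_K\ne0$ by (8). By Lemma 4(a,c), the set in Lemma 5 has distance at least $2\gamma\tau^2$ from $x(t^*+\tau)$. That point depends continuously on $f$. Lemma 5 with $N=N(h)$ therefore gives open subsets of $\mathcal W$ arbitrarily near $f$.

Intersect the interiors of the sets $\mathcal W$ over all rational $\tau$ and $\delta$. By Baire's theorem this is a dense $G_\delta$ set, on which (13) holds for rational $\tau$. Both sides of (13) are continuous in $\tau$. ∎

## 4 A Test Problem with the Wrong Limit

Theorem 3 uses special values of $h$. We now construct an objective for which $c_1$ is positive and extremely small for all small $h$ at once.

### 4.1 The Objective Function

Let $x=(\xi,\zeta,\omega)\in\mathbb R^3$ and $x_0=0$. Fix smooth functions of one variable as follows.

- $\phi(\xi)=-\xi+\xi^3/9$ on $[-1,2]$ and $\phi(\xi)=\xi^2$ for large $|\xi|$. Also $\phi'<0$ on $(-\infty,\sqrt3)$ and $\phi'>0$ on $(\sqrt3,\infty)$.
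- $\alpha$ is supported in $[-\frac12,\frac12]$ and equals $\xi$ near $0$. Also $\alpha\ge0$ on $[0,\infty)$ and $|\alpha'|\le1$. Hence $|\alpha|\le\frac14$.
- $\chi(t)=t$ on $[-1,1]$, $|\chi|\le2$, and $\chi'$ has compact support.

The objective is

$$f(x)=\phi(\xi)+\alpha(\xi)\chi(\zeta)+\tfrac12\omega^2+\varepsilon W(\zeta)+\eta\,\alpha(\xi)^2\chi(\omega)+\psi(\xi). \tag{14}$$

We choose $W$, $\varepsilon$, $\eta$ and $\psi$ in this order.

First omit the last three terms. While $0\le\xi\le\frac12$ and $|\zeta|\le\frac12$, the flow satisfies $\omega=0$ and

$$\dot\xi=1-\xi^2/3-\alpha'(\xi)\zeta\ge\tfrac5{12},\qquad \dot\zeta=-\alpha(\xi)\in[-\tfrac14,0].$$

It therefore reaches $\xi=\frac12$ with $\zeta=\zeta^G\in[-\frac3{10},0)$. Afterwards $\zeta$ is constant and $\xi\to\sqrt3$.

Choose a smooth $W$ that equals $\zeta^2/2$ near $0$ and for large $|\zeta|$. Let it have the unique global minimizer $\zeta^G$, with $W''(\zeta^G)>0$.

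The function $\psi$ is a polynomial $\sum_{j=4}^{30}a_j\xi^j$ times a cutoff that equals one near $0$. Whatever the coefficients are, a cutoff with small enough support in $[-\frac12,\frac12]$ ensures $|\psi''(\xi)|\le\eta|\xi|$.

Then $f\in\mathcal F$, and the variables separate for $|\xi|\ge\frac12$. The points

$$x^G=(\sqrt3,\zeta^G,0),\qquad x^L=(\sqrt3,0,0)$$

are local minimizers with positive definite Hessians. For $|\xi|\le\frac12$ we have $f\ge-1-\eta+\varepsilon W(\zeta^G)$, while $\phi(\sqrt3)=-2/\sqrt3$. So $x^G$ is the unique global minimizer for small $\eta$.

Fix a small $\varepsilon>0$. By continuous dependence, for all small $\eta$ the flow reaches the region $\xi>1$ with $\zeta$ near $\zeta^G$. It then converges to $x^G$.

Choose a ball $\mathcal B$ around $x^L$ on which $f=\phi(\xi)+\frac12\varepsilon\zeta^2+\frac12\omega^2$ is strongly convex. Choose a level $\ell>f(x^L)$ such that $\Sigma=\{x\in\mathcal B:f(x)\le\ell\}$ lies in the concentric ball of half the radius. Choose $\bar\xi\in(1,\sqrt3)$ with $(\bar\xi,0,0)$ in the interior of $\Sigma$, and put $\lambda=-\phi'(\bar\xi)/2>0$.

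These choices do not depend on $\eta$. Below, $\eta>0$ is small and then $h$ is small. Constants named $C$ are independent of $\eta$ and $h$. Positive constants named $\gamma$, and the constants in $O(\cdot)$, may depend on $\eta$.

### 4.2 The First Two Steps

Put $\sigma=h/(1+h)$.

**Lemma 6.** *The coefficients $a_4,\dots,a_{30}$ can be chosen so that, for all small $h$, we have $\Delta t_2=h$, $u_2=O(h)$, $\|B_1\|=O(1/h)$ and*

$$c_0>0,\qquad c_1=\sigma^{30}(1+O(\sigma)),\qquad \beta_2\ge\gamma h^9,$$

$$x_2=(2\sigma,0,0)+O(\sigma^2),\qquad y_1/\|y_1\|=(\sigma/2,\,1,\,3\eta\sigma)+O(\sigma^2).$$

**Proof.** Near the origin, with $\Phi=\xi^3/9+\psi$,

$$f=-\xi+\Phi(\xi)+\xi\zeta+\tfrac12\varepsilon\zeta^2+\eta\xi^2\omega+\tfrac12\omega^2.$$

Put $m_1=\Phi'(\sigma)/\sigma^2=\frac13+O(\sigma)$. Then

$$s_0=(\sigma,0,0),\quad y_0=(m_1\sigma^2,\sigma,\eta\sigma^2),\quad c_0=m_1\sigma^3,\quad B_1=\operatorname{diag}(0,1,1)+\frac{y_0y_0^T}{c_0}.$$

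Lemma 1 gives $u_0,u_1=O(h)$ and $\Delta t_1=\Delta t_2=h$. With $\mu=1+y_0^Ts_1/c_0$, the linear system for $s_1$ gives

$$s_1=\left(h(1-\mu m_1\sigma^2),\,-\mu\sigma^2,\,-\mu\eta\sigma^3\right),\qquad \mu=\frac{m_1(2+h)}{1+m_1+m_1^2h\sigma+\eta^2\sigma^2}=\frac12+O(\sigma).$$

Put $m_2=\Phi'(\xi_2)/\sigma^2=\frac43+O(\sigma)$. Then

$$y_1=\left((m_2-m_1-\mu)\sigma^2+O(\sigma^4),\ \sigma+O(\sigma^2),\ 3\eta\sigma^2+O(\sigma^3)\right).$$

This proves the formulas for $x_2$ and $y_1/\|y_1\|$.

We have $c_1=\sigma^3F(\sigma,m_1,m_2)$, where $F$ is a rational function that is regular at $(0,\frac13,\frac43)$ and

$$F(0,m_1,m_2)=m_2-m_1-\frac{4m_1}{1+m_1}.$$

At that point $F=0$, $\partial F/\partial m_1=-13/4$ and $\partial F/\partial m_2=1$. In particular $c_1$ is analytic in $\sigma$, and $c_1=O(\sigma^4)$.

Increase $a_j$ by $a$. Then $m_1$ changes by $ja\sigma^{j-3}$, and $\xi_2$ changes by $O(\sigma^j)$. So $m_2$ changes by $ja2^{j-1}\sigma^{j-3}+O(\sigma^{j-2})$, and $c_1$ changes by

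$$ja\left(2^{j-1}-\tfrac{13}4\right)\sigma^j+O(\sigma^{j+1}).$$

The factor in parentheses is nonzero. We can thus choose $a_4,\dots,a_{30}$ successively to obtain $c_1=\sigma^{30}(1+O(\sigma))$. Lemma 1 then gives $u_2=O(h)$.

It remains to bound $\beta_2$. We have

$$u_1=\operatorname{diag}(0,1,1)s_1+(\mu-1)y_0=\left(O(\sigma^2),\ -\tfrac\sigma2+O(\sigma^2),\ -\tfrac{\eta\sigma^2}2+O(\sigma^3)\right).$$

Hence $\det(s_1,y_1,u_1)=\eta\sigma^4+O(\sigma^5)$.

Write $s_2=ts_1+r$ with $r^TB_1s_1=0$. By (3), $\beta_2\ge r^TB_1r$, and $B_2s_2-B_1r$ is a multiple of $y_1$. Since $g_2=y_1-u_1-s_1/h$, the linear system for $s_2$ gives

$$u_1-(I/h+B_1)r\in\operatorname{span}\{s_1,y_1\}.$$

Taking the determinant with $s_1$ and $y_1$ gives $\eta\sigma^4/2\le O(h)\|r\|$. Thus $\|r\|\ge\gamma h^3$.

The smallest eigenvalue of $B_1$ is at least $\det B_1/\|B_1\|^2\ge\gamma h^3$, because $\det B_1=m_1\sigma$. Therefore $\beta_2\ge\gamma h^9$. ∎

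### 4.3 The Motion in a Plane

Let $z=y_1/\|y_1\|$, and let $\Pi$ be the projection on $z^\perp$. A bar over a vector denotes its image under $\Pi$. For $k\ge2$ we write

$$B_k=Mzz^T+D_k,\qquad M=\|y_1\|^2/c_1\ge\gamma h^{-28},\qquad \bar X_k=h\Pi B_k\Pi.$$

Then $0\preceq D_2\preceq B_1$, so $\|\bar X_2\|\le\Lambda_0$ for a constant $\Lambda_0$.

**Lemma 7.** *For small $\eta$ and all small $h$, there is $k$ such that $x_k\in\Sigma$ and $c_j>0$ for all $j<k$.*

**Proof.** *Convexity in the plane.* Consider the convex set

$$\Omega=\{x\in x_2+z^\perp:\ 1.9\sigma\le\xi\le2,\ |\omega|\le\xi/2\}.$$

On $\Omega$ we have $\zeta=O(h)$. Since $\alpha''$ vanishes near $0$, the second derivatives of (14) satisfy

$$f_{\xi\xi}\ge\left(\tfrac23-C\eta-O(h)\right)\xi,\quad |f_{\xi\zeta}|\le1,\quad |f_{\xi\omega}|\le2\eta\xi,\quad f_{\zeta\zeta}=\varepsilon,\quad f_{\zeta\omega}=0,\quad f_{\omega\omega}=1.$$

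A vector $w\perp z$ has $w_\zeta=-(\sigma/2+O(\sigma^2))w_\xi+O(\sigma)w_\omega$. We use $\sigma\le\xi/1.9$ and absorb the mixed terms by Young's inequality. This gives, on $\Omega$,

$$w^T\nabla^2f\,w\ge\left(\tfrac23-\tfrac1{1.9}-C\eta-O(h)\right)\xi w_\xi^2+\tfrac12w_\omega^2\ge\tfrac\sigma6\|w\|^2. \tag{15}$$

*The induction.* Put $\Lambda=\Lambda_0+2L(2/\lambda+1)$. Call $k\ge2$ *admissible* if $(k-2)h\le2/\lambda$ and, for $2\le j\le k$,

$$\Delta t_j=h,\qquad c_{j-1}>0,\qquad \|D_j\|\le h^{-10},\qquad \|\bar X_j\|\le\Lambda,\qquad \xi_j\le\bar\xi.$$

The index $2$ is admissible. Let $k$ be admissible and $2\le j\le k$.

Since $\|u_j\|\le G$, the identity $M(z^Ts_j)z=u_j-D_js_j$ gives

$$z^Ts_j=O(h^{19}). \tag{16}$$

Thus $x_2,\dots,x_{k+1}$ lie within $O(h^{18})$ of the plane $x_2+z^\perp$. Also $\bar u_j=\bar X_j\bar v_j+O(h^9)$, and $\bar y_j=\bar X_{j+1}\bar v_j+O(h^9)$ for $j<k$. The derivation of (5), carried out in $z^\perp$, gives

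$$\|\bar u_{j+1}\|\le\frac\Lambda{1+\Lambda}\|\bar u_j\|+O(h),\qquad j<k.$$

Since $u_2=O(h)$, we obtain

$$\bar u_j=O(h),\qquad v_j=-\Pi g_j+O(h). \tag{17}$$

We have $z=(0,1,0)+O(h)$, and $-\phi'\ge2\lambda$ on $[0,\bar\xi]$. By (14), (17) and induction on $j$,

$$\xi_{j+1}-\xi_j\ge\lambda h,\qquad |\omega_{j+1}|\le|\omega_j|+h(C\eta+O(h)). \tag{18}$$

For small $\eta$ it follows that $|\omega_j|\le\xi_j/4$ up to the index $k+1$. So the projections of $x_2,\dots,x_{k+1}$ on the plane lie in $\Omega$.

Let $H_j$ be the average of $\Pi\nabla^2f\Pi$ over the projection of the segment $[x_j,x_{j+1}]$. By (15), its eigenvalues on $z^\perp$ lie in $[\sigma/6,L]$. We have $\bar y_j=H_j\bar s_j+O(h^{18})$ and $c_j=\bar s_j^TH_j\bar s_j+O(h^{19})$. Hence

$$c_j\ge\gamma h^3,\qquad \|\bar y_j\|^2\le2Lc_j. \tag{19}$$

For $3\le j\le k$, equation (17) gives $s_j-s_{j-1}=O(h^2)$. By (16) and (19),

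$$y_{j-1}^Ts_j=c_{j-1}+O\left(h^2\sqrt{c_{j-1}}\right)\ge c_{j-1}/2.$$

Therefore $\beta_j\ge(y_{j-1}^Ts_j)^2/c_{j-1}\ge\gamma h^3$.

We now sum (3) over $2\le j\le k$, which is $O(1/h)$ terms. Using $\beta_2\ge\gamma h^9$ and (19), we get

$$\|D_{k+1}\|=O(h^{-9})\le h^{-10},\qquad \|\bar X_{k+1}\|\le\Lambda_0+2L(k-1)h\le\Lambda.$$

By (16)–(18), $u_k^Tv_k=O(h)\le\|v_k\|^2$, so $\Delta t_{k+1}=h$. If $\xi_{k+1}\le\bar\xi$, then (18) gives $(k-1)h\le2/\lambda$, and $k+1$ is admissible.

The induction must end, so there is a first $k$ with $\xi_k>\bar\xi$. For this index,

$$\xi_k=\bar\xi+O(h),\qquad \zeta_k=O(h),\qquad |\omega_k|\le C\eta+O(h).$$

Hence $x_k\in\Sigma$. ∎

**Theorem 4.** *For every $d\ge3$ there is $f\in\mathcal F$ with a unique global minimizer $x^G$ and another local minimizer $x^L$, both with positive definite Hessians, such that:*

*(i) the flow from $x_0$ converges to $x^G$;*

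*(ii) for every sufficiently small $h$ and under either rule, Algorithm 1 accepts every step, has $y_k^Ts_k>0$ at every step, and converges to $x^L$.*

**Proof.** Take (14). If $d>3$, add the squares of the other coordinates, which remain zero. Part (i) was proved in Section 4.1.

By Lemma 7, the run enters $\Sigma$ with a positive definite matrix. A step from $\Sigma$ with $B_k\succ0$ is accepted, has length at most $Gh$ and decreases $f$. It therefore ends in $\Sigma$. Strong convexity gives $c_k>0$ and $\|y_k\|^2\le Lc_k$. So the run stays in $\Sigma$, with $B_{k+1}\succ0$ and $\|B_{k+1}\|\le\|B_k\|+L$.

We finish with an argument for linearly growing matrices of the kind used by Powell [13]. By Lemma 1, the time step is halved only if $\Delta t_k\|B_k\|>1$. Hence $1/\Delta t_k+\|B_k\|\le C_h(k+1)$ for a constant $C_h$, and

$$f(x_k)-f(x_{k+1})\ge\frac{7\|g_k\|^2}{8C_h(k+1)}.$$

The left side is summable, so $\liminf_k\|g_k\|=0$. Strong convexity on $\mathcal B$ and the monotonicity of $f(x_k)$ give $x_k\to x^L$. ∎

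## 5 Conclusion and Future Work

With small time steps, Ptctr follows the projected gradient flow to first order up to a regular first inflection point, and no bound on the BFGS matrices has to be assumed. Theorems 2 and 3 show that this range cannot be extended in general. Theorem 4 shows that the convergence theorem of [7] cannot be strengthened to convergence to the minimizer selected by the flow, even if the time steps are arbitrarily small and the curvature condition holds at every step.

Several questions remain. Theorem 3 gives a sequence of bad time steps but does not estimate their measure. Rule U with two degrees of freedom is not settled. The example of Section 4 is finely tuned, and all results assume exact arithmetic. Theorem 2 needs no tuning, which suggests that a trajectory-following method should control $\Delta t_k\|B_k\|$ and not only the sign of $y_k^Ts_k$.
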